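\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}

\begin{document}

\title{Tail asymptotics for the bivariate skew normal:\\ a short proof in the general case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note returns to the results of \citet{FS22} on the copula $C$ of the bivariate skew normal distribution $SN_2(\bs\alpha,R)$. Those results describe, as $u\to0^+$, the derivative $dC(u,u)/du$ and the two conditional probabilities of which it is the sum. We give a short, self-contained proof, valid for every $\bs\alpha\in\R^2$ and every correlation $-1<\rho<1$. Each conditional probability is estimated by a Mills-type inequality, and one convexity argument shows that the inequality applies for all parameter values. The separate cases become a single formula. It confirms the powers of $u$ and of $-\log u$ found by Fung and Seneta, and corrects their multiplicative constant when exactly one of the two marginal skewness parameters is positive.
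\end{abstract}

\section{Introduction}

Let $\mathbf Z=(Z_1,Z_2)^\top$ have continuous marginal distribution functions $F_1,F_2$ and copula $C$. The coefficient of lower tail dependence is the limit, as $u\to0^+$, of
\[
\lambda_L(u)=P\bigl(Z_1\le F_1^{-1}(u)\mid Z_2\le F_2^{-1}(u)\bigr)=\frac{C(u,u)}{u}.
\]
When this limit is zero, one looks for a constant $\kappa$ and a slowly varying function $\mathcal L$ such that $C(u,u)\sim u^\kappa\mathcal L(u)$. The index $\kappa$ is the tail order of \citet{HJ11}.

We take $\mathbf Z\sim SN_2(\bs\alpha,R)$, the skew normal law of \citet{AD96}. Here $\bs\alpha=(\alpha_1,\alpha_2)^\top\in\R^2$, and $R$ is the correlation matrix with off-diagonal entry $\rho\in(-1,1)$. Throughout, $i\in\{1,2\}$, $j=3-i$ and $s=\sqrt{1-\rho^2}$. The joint and marginal densities are
\[
f(\mathbf z)=2\phi_2(\mathbf z,R)\,\Phi(\bs\alpha^\top\mathbf z),\qquad
f_i(z)=2\phi(z)\Phi(\lambda_iz),\qquad
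\lambda_i=\frac{\alpha_i+\rho\alpha_j}{\sqrt{1+\alpha_j^2s^2}},
\]
where $\phi,\Phi$ are the standard normal density and distribution function, and $\phi_2(\cdot,R)$ is the $N_2(\mathbf 0,R)$ density; see \citet[Chapter 5]{AC14}.

For equal skewness parameters the answer is as follows.

\begin{thmx}[\citealp{FS16}]\label{thm:A}
Suppose $\alpha_1=\alpha_2=\alpha$. Write $\lambda$ for the common value of $\lambda_1,\lambda_2$, and $\beta=\{(1-\rho)(1+2\alpha^2(1+\rho))/(1+\rho)\}^{1/2}$. Then, as $u\to0^+$,
\[
\lambda_L(u)\sim
\begin{cases}
\dfrac{(2\pi\lambda)^{\beta^2}}{\sqrt\pi\,\beta(1+\beta^2)^2}\,u^{\beta^2}(-\log u)^{\beta^2-\frac12}, & \alpha>0,\\[3mm]
\dfrac{1+\rho}{2}\sqrt{\dfrac{1+\rho}{1-\rho}}\;u^{\frac{1-\rho}{1+\rho}}(-\pi\log u)^{-\frac{\rho}{1+\rho}}, & \alpha<0.
\end{cases}
\]
\end{thmx}

Unequal skewness was considered, for the upper tail and with negative $\rho$ excluded, by \citet{BPS17} and, in the extended skew normal family, by \citet{BPXS19}. \citet{JL19} obtained tail densities of the copula when the margins are tail equivalent. The general case is due to \citet{FS22}, whose Theorem 2 treats the conditional probabilities and whose Theorem 3 treats their sum. Their proof chooses between two integral representations, one obtained by integration by parts, and evaluates an auxiliary integral in three regimes. It then works through eight sign patterns of $(\lambda_1,\lambda_2)$.

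Theorems \ref{thm:main} and \ref{thm:sum} below give both results for all $\bs\alpha$ and $\rho$. The integral defining each conditional probability is left as it stands. Its integrand is log-concave, so the integral is asymptotic to the endpoint value divided by the logarithmic slope there, provided that the slope tends to $+\infty$. Lemma \ref{lem:convex} shows by convexity that it always does. The constants printed in cases 3 and 4(a) of Theorem 3 of \citet{FS22} contain slips, and it is the corrected statement that we prove. The differences are listed in Section \ref{sec:sum}.

Several ingredients have earlier sources. Differentiating $C$ along the diagonal is the device of \citet{FS16,FS22}. Lemma \ref{lem:mills} is a form of Laplace's method at an endpoint, and the quantile expansion in Lemma \ref{lem:quantile} is that of \citet{FS18}. Lemma \ref{lem:convex} is close in spirit to \citet{BN10}, who deduce asymptotic independence from the fact that a smooth convex limit shape of the level sets stays away from its coordinatewise supremum. \citet{N14} reads the tail order from the same geometry. What we need in addition is the sign of the gradient at that supremum, which plays the part of the condition of \citet{S62} for normal tails. All of these ingredients are proved below in the form in which they are used.

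\section{Evaluation}

Write $y^+=\max(y,0)$, and put
\[
t=\sqrt{-2\log u},\qquad q_i=F_i^{-1}(u),\qquad \mathbf q=(q_1,q_2)^\top .
\]
Since $f$ is continuous and at most $2\phi_2$, the joint distribution function is continuously differentiable. Also $dq_i/du=1/f_i(q_i)$. The chain rule therefore gives
\begin{equation}\label{eq:deriv}
\frac{dC(u,u)}{du}=P_1(u)+P_2(u),\qquad P_i(u)=P(Z_i\le q_i\mid Z_j=q_j),
\end{equation}
where
\begin{equation}\label{eq:P}
P_1(u)=\frac{1}{f_2(q_2)}\int_{-\infty}^{q_1}f(z,q_2)\,dz,\qquad
P_2(u)=\frac{1}{f_1(q_1)}\int_{-\infty}^{q_2}f(q_1,z)\,dz .
\end{equation}
These integrals, and the marginal tails too, are all handled by one inequality.

\begin{Lemma}\label{lem:mills}
Let $g>0$ be twice continuously differentiable on $\R$, with $-K\le(\log g)''\le0$. If $a=(\log g)'(z)>0$, then
\[
\Bigl(1-\frac{K}{a^2}\Bigr)\frac{g(z)}{a}\le\int_{-\infty}^z g(y)\,dy\le\frac{g(z)}{a}.
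\]
\end{Lemma}

\begin{proof}
For $y\ge0$, Taylor's theorem gives
\[
e^{-ay}(1-Ky^2/2)\le e^{-ay-Ky^2/2}\le g(z-y)/g(z)\le e^{-ay}.
\]
Integrate over $y\ge0$.
\end{proof}

Put $r=(\log\Phi)'=\phi/\Phi$, so that $r'(z)=-r(z)(z+r(z))$. A standard normal variable conditioned to be at most $z$ has mean $-r(z)\le z$ and variance $1+r'(z)\ge0$. Hence $-1\le r'\le0$, as in \citet{S53}. Lemma \ref{lem:mills} thus applies to $f_i$, and to $f$ as a function of either coordinate, with $K$ depending only on $\bs\alpha$ and $\rho$.

With $g=\phi$ the lemma is Mills' inequality, $1-y^{-2}\le y/r(-y)\le1$ for $y>0$. Since $r$ is continuous and $r(+\infty)=0$, it follows that
\begin{equation}\label{eq:r}
r(-y)=y^++O(1)\quad\text{uniformly in }y\in\R .
\end{equation}
It also follows that, if $c$ is fixed and $y=ct+o(1)$ as $t\to\infty$, then
\begin{equation}\label{eq:M}
\Phi(-y)\sim M(c,t)\,e^{-(y^+)^2/2},\qquad
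M(c,t)=\begin{cases}1,&c<0,\\ 1/2,&c=0,\\ 1/(\sqrt{2\pi}\,ct),&c>0.\end{cases}
\end{equation}

The margins enter only through
\begin{equation}\label{eq:kh}
k_i=\frac1{\sqrt{1+(\lambda_i^+)^2}},\qquad
h_i(t)=\frac{\sqrt{\pi/2}\;t}{k_iM(\lambda_ik_i,t)}=
\begin{cases}\sqrt{\pi/2}\;t,&\lambda_i<0,\\ \sqrt{2\pi}\,t,&\lambda_i=0,\\ \pi\lambda_it^2,&\lambda_i>0.\end{cases}
\end{equation}

\begin{Lemma}\label{lem:quantile}
As $u\to0^+$,
\[
-q_i=k_i\Bigl(t-\frac{\log h_i(t)+o(1)}{t}\Bigr)\qquad\text{and}\qquad f_i(q_i)\sim\frac{ut}{k_i}.
\]
In particular $-\mathbf q=t\mathbf k+o(1)$, where $\mathbf k=(k_1,k_2)^\top$.
\end{Lemma}

The proof is in Appendix \ref{app:quantile}.

\section{A Preliminary Lemma}

By (\ref{eq:M}), the exponential decay of $f(-\mathbf x)$ is that of $e^{-Q(\mathbf x)/2}$, where
\[
Q(\mathbf x)=\mathbf x^\top R^{-1}\mathbf x+\bigl((\bs\alpha^\top\mathbf x)^+\bigr)^2,\qquad
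\tfrac12\nabla Q(\mathbf x)=R^{-1}\mathbf x+(\bs\alpha^\top\mathbf x)^+\bs\alpha .
\]
The function $Q$ is strictly convex and positively homogeneous of degree two. Its gradient is Lipschitz, and $\mathbf x^\top\nabla Q(\mathbf x)=2Q(\mathbf x)$. In view of Lemma \ref{lem:quantile}, we need $Q$ and its gradient at $\mathbf k$. Define
\begin{equation}\label{eq:b}
m=\bs\alpha^\top\mathbf k,\qquad
\mathbf b=\tfrac12\nabla Q(\mathbf k),\quad\text{that is,}\quad b_i=\frac{k_i-\rho k_j}{s^2}+\alpha_im^+,
\end{equation}
and
\[
\kappa_i=k_ib_i,\qquad \kappa=\kappa_1+\kappa_2=Q(\mathbf k),\qquad \beta_i=b_i/k_j .
\]

\begin{Lemma}\label{lem:convex}
For every $\bs\alpha\in\R^2$ and $-1<\rho<1$, we have $b_1>0$, $b_2>0$ and $\kappa>1$.
\end{Lemma}

Geometrically, the smooth convex set $\{Q\le1\}$ touches the lines $x_1=k_1$ and $x_2=k_2$, and cannot do so at their intersection. The proof is in Appendix \ref{app:convex}.

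\section{The Main Result}

As in \citet{FS22}, let $A_i(u)=q_i-\rho q_j$ and $B(u)=\bs\alpha^\top\mathbf q$. By Lemma \ref{lem:quantile}, $B(u)=-mt+o(1)$. So $B(u)$ tends to $-\infty$, $0$ or $\infty$ according as $m>0$, $m=0$ or $m<0$. When $m\ge0$ we have
\[
\beta_i=\frac{\gamma_i-\rho}{1-\rho^2}+\alpha_i(\alpha_i\gamma_i+\alpha_j),\qquad
\gamma_i=\frac{k_i}{k_j}=\lim_{u\to0^+}\frac{q_i}{q_j},
\]
which is the constant called $\beta_i$ in that paper. Parts (a)--(c) of the next theorem are their Theorem 2, without its assumption $\alpha_1\ne0$.

\begin{Theorem}\label{thm:main}
Let $\bs\alpha\in\R^2$, $-1<\rho<1$ and $i\in\{1,2\}$. As $u\to0^+$,
\begin{equation}\label{eq:main}
P_i(u)\sim\frac{f(\mathbf q)}{b_it\,f_j(q_j)}=\frac{\phi(A_i(u)/s)\,\Phi(B(u))}{s\,b_it\,\Phi(\lambda_jq_j)} .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] if $B(u)\to-\infty$, then $\beta_i>0$ and
\[
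P_i(u)\sim\frac{e^{-A_i^2(u)/(2s^2)-B^2(u)/2}}{2\pi s\,\beta_i\,|q_j|\,\Phi(\lambda_jq_j)\,|B(u)|};
\]
\item[(b)] if $B(u)\to0$, then $A_i(u)\to-\infty$ and
\[
P_i(u)\sim\frac{s\,e^{-A_i^2(u)/(2s^2)}}{2\sqrt{2\pi}\,|A_i(u)|\,\Phi(\lambda_jq_j)};
\]
\item[(c)] if $B(u)\to\infty$, then $A_i(u)\to-\infty$ and
\[
P_i(u)\sim\frac{s\,e^{-A_i^2(u)/(2s^2)}}{\sqrt{2\pi}\,|A_i(u)|\,\Phi(\lambda_jq_j)}.
\]
\end{enumerate}
\end{Theorem}

The proof is in Appendix \ref{app:main}.

\section{Summation}\label{sec:sum}

Both summands in (\ref{eq:deriv}) are expressed by (\ref{eq:main}) through the same number $f(\mathbf q)$. Only this one quantity remains to be expanded.

\begin{Theorem}\label{thm:sum}
Let $\bs\alpha\in\R^2$ and $-1<\rho<1$, and put
\begin{equation}\label{eq:L}
\theta=\kappa-1>0,\qquad
L(u)=\Bigl(\frac1{\beta_1}+\frac1{\beta_2}\Bigr)\frac{M(m,t)\,h_1(t)^{\kappa_1}h_2(t)^{\kappa_2}}{\pi s\,t^2}.
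\end{equation}
Then $L(u)$ is a positive constant times a power of $-\log u$, and as $u\to0^+$,
\[
\frac{dC(u,u)}{du}\sim u^\theta L(u),\qquad \lambda_L(u)\sim\frac{u^\theta L(u)}{\theta+1}.
\]
\end{Theorem}

The proof is in Appendix \ref{app:sum}. For comparison with Theorem 3 of \citet{FS22}, we write out (\ref{eq:L}) with their numbering of the cases. Apart from $\bs\alpha=\mathbf 0$, every other sign pattern is obtained by interchanging the indices.

\begin{Corollary}\label{cor:cases}
Write $\ell=-\log u$ and $D=1/\beta_1+1/\beta_2$.
\begin{enumerate}
\item If $\lambda_1,\lambda_2<0$, then $\theta=\frac{1-\rho}{1+\rho}$ and $L(u)=\sqrt{\frac{1+\rho}{1-\rho}}\,(\pi\ell)^{-\rho/(1+\rho)}$.
\item If $\lambda_1=0>\lambda_2$, then $\theta$ is as in case 1, and $L(u)$ is $2^{1/(1+\rho)}$ times the expression there.
\item If $\lambda_1<0<\lambda_2$, then $\theta=(k_2-\rho)^2/s^2+(m^+)^2$, where $m=\alpha_1+\alpha_2k_2$, and
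\[
L(u)=\frac{D\,(2\lambda_2)^{\kappa_2}}{4s}\,(\pi\ell)^{(\theta+\kappa_2-1)/2}\times
\begin{cases}
1/(m\sqrt{\pi\ell}),&\text{(a) if }m>0,\\
1,&\text{(b) if }m=0,\\
2,&\text{(c) if }m<0.
\end{cases}
\]
\item If $\lambda_1=0<\lambda_2$, then $m>0$, $\theta$ is as in case 3, and $L(u)$ is $2^{\kappa_1}$ times the expression in 3(a).
\item If $\lambda_1,\lambda_2>0$, then $m>0$, and
\[
\theta=\frac{(k_2-\rho k_1)^2}{s^2}+m^2-\frac{\lambda_1^2}{1+\lambda_1^2},\qquad
L(u)=\frac{D\,\lambda_1^{\kappa_1}\lambda_2^{\kappa_2}}{\sqrt2\,s\,m}\,(2\pi\ell)^{\theta-1/2}.
\]
\end{enumerate}
\end{Corollary}

\begin{proof}
By (\ref{eq:b}), $\sum_i(\alpha_i+\rho\alpha_j)b_i=\bs\alpha^\top R\mathbf b=m+m^+\bs\alpha^\top R\bs\alpha$, and the right side has the sign of $m$. Now $b_i>0$, and $\alpha_i+\rho\alpha_j$ has the sign of $\lambda_i$. Hence $m<0$ in cases 1 and 2, and $m>0$ in cases 4 and 5.

The rest is substitution into (\ref{eq:L}). We have $\kappa=k_1^2+(k_2-\rho k_1)^2/s^2+(m^+)^2$ and $t^2=2\ell$. The three values of $h_i(t)$ are $\sqrt{\pi\ell}$, $2\sqrt{\pi\ell}$ and $2\pi\lambda_i\ell$, and $M(m,t)=1/(2m\sqrt{\pi\ell})$ for $m>0$. In cases 1 and 2, $k_i=1$ and $\beta_i=\kappa_i=1/(1+\rho)$.
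\end{proof}

Cases 1, 2 and 5 agree with \citet{FS22}, as do $\theta$ and the power of $\ell$ in cases 3 and 4. (In their alternative, bracketed expressions for $\theta$, read $\sqrt{1+\lambda_2^2}-\rho$ for $1+\sqrt{1+\lambda_2^2}$.) Their subcases 4(b) and 4(c), which have $m\le0$, do not occur. The constants differ in two places.
\begin{itemize}
\item In their case 3(a), the term in $1/\beta_2$ lacks a factor $(2\lambda_2\sqrt\pi)^{k_2(k_2-\rho)/(2s^2)}$. This comes from the proof of their Lemma 8 for $\lambda_1>0>\lambda_2$, where $\frac12\log(2\lambda_1\sqrt\pi)$ is entered as $\frac14\log(2\lambda_1\sqrt\pi)$. The same slip affects 3(b) and 3(c), whose final forms also drop the denominators of the two terms.
\item In their case 4(a), the term in $1/\beta_1$ has an extra factor $\sqrt\pi$. As a check, take $\rho=\alpha_1=0<\alpha_2$. Then $Z_1$ and $Z_2$ are independent, so $dC(u,u)/du=2u$. Case 4 above gives $L(u)=2$, whereas the printed formula gives $1+\sqrt\pi$.
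\end{itemize}

\appendix

\section{Proof of Lemma \ref{lem:quantile}}\label{app:quantile}

\begin{proof}
Write $q_i=-k_iw$, so that $w\to\infty$. By (\ref{eq:r}),
\[
(\log f_i)'(q_i)=k_iw+\lambda_i\,r(-\lambda_ik_iw)=w/k_i+O(1).
\]
Lemma \ref{lem:mills}, followed by (\ref{eq:M}) and (\ref{eq:kh}), gives
\begin{equation}\label{eq:tail}
u=F_i(q_i)\sim\frac{k_i}{w}f_i(q_i)=\frac{2k_i}{w}\,\phi(k_iw)\,\Phi(-\lambda_ik_iw)\sim\frac{e^{-w^2/2}}{h_i(w)} .
\end{equation}
Taking logarithms, $t^2-w^2=2\log h_i(w)+o(1)$. Thus $w\sim t$, and the first relation in (\ref{eq:tail}) yields $f_i(q_i)\sim ut/k_i$. Moreover $\log h_i(w)=\log h_i(t)+o(1)$ and $t-w=O(t^{-1}\log t)$. Therefore
\[
t(t-w)=\tfrac12(t^2-w^2)+\tfrac12(t-w)^2=\log h_i(t)+o(1).\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:convex}}\label{app:convex}

\begin{proof}
Fix $x_j\ge0$ and substitute $x_i=\rho x_j+sv$. With $c=\alpha_is$ and $d=(\alpha_j+\rho\alpha_i)x_j$,
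\[
Q(\mathbf x)=x_j^2+v^2+\bigl((cv+d)^+\bigr)^2 .
\]
This is convex in $v$, and its derivative vanishes at $v=-cd^+/(1+c^2)$. Since $d/\sqrt{1+c^2}=\lambda_jx_j$, we obtain
\begin{equation}\label{eq:min}
\min_{x_i\in\R}Q(\mathbf x)=x_j^2+\frac{(d^+)^2}{1+c^2}=\frac{x_j^2}{k_j^2}\qquad(x_j\ge0).
\end{equation}

Let $(p,k_2)$ minimise $Q$ on the line $x_2=k_2$, so that $Q(p,k_2)=1$. Suppose that $p\ge k_1$. By (\ref{eq:min}), the minimum of $Q$ on the line $x_1=p$ is $p^2/k_1^2\ge1$, so $(p,k_2)$ minimises $Q$ on that line as well. Both partial derivatives of $Q$ then vanish at $(p,k_2)$. This contradicts $\mathbf x^\top\nabla Q(\mathbf x)=2Q(\mathbf x)=2$.

Hence $p<k_1$. To the right of its minimiser $p$, the strictly convex function $y\mapsto Q(y,k_2)$ exceeds $1$ and has positive derivative. At $y=k_1$ this says $\kappa>1$ and $b_1>0$. By symmetry $b_2>0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

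\begin{proof}
By (\ref{eq:r}) and Lemma \ref{lem:quantile},
\begin{equation}\label{eq:slope}
\nabla\log f(\mathbf q)=-R^{-1}\mathbf q+r(\bs\alpha^\top\mathbf q)\,\bs\alpha=\tfrac12\nabla Q(-\mathbf q)+O(1)=t\mathbf b+O(1).
\end{equation}
Since $b_i>0$, Lemma \ref{lem:mills} shows that the integral in $P_i(u)$ in (\ref{eq:P}) is asymptotic to $f(\mathbf q)/(b_it)$. Together with $\phi_2(\mathbf q,R)=\phi(q_j)\phi(A_i(u)/s)/s$, this proves (\ref{eq:main}).

For (a), insert $\Phi(B(u))\sim\phi(B(u))/|B(u)|$ and $b_it\sim\beta_i|q_j|$. In (b) and (c) we have $m\le0$, so (\ref{eq:b}) and Lemma \ref{lem:quantile} give $A_i(u)=-s^2b_it+o(1)\to-\infty$. Insert $b_it\sim|A_i(u)|/s^2$, and $\Phi(B(u))\to\frac12$ or $1$ respectively.
\end{proof}

\section{Proof of Theorem \ref{thm:sum}}\label{app:sum}

\begin{proof}
By Lemma \ref{lem:quantile}, $-\mathbf q=t\mathbf k-\bs\delta$, where $\delta_i=k_i(\log h_i(t)+o(1))/t\to0$. Since $\nabla Q$ is Lipschitz and $\nabla Q(t\mathbf k)=2t\mathbf b$,
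\begin{equation}\label{eq:taylor}
\tfrac12Q(-\mathbf q)=\tfrac12\kappa t^2-t\,\mathbf b^\top\bs\delta+O(|\bs\delta|^2)
=-\kappa\log u-\sum_{i=1}^2\kappa_i\log h_i(t)+o(1).
\end{equation}
Applying (\ref{eq:M}) with $y=-B(u)=mt+o(1)$, we get
\[
f(\mathbf q)\sim\frac{M(m,t)}{\pi s}\,e^{-Q(-\mathbf q)/2}\sim\frac{M(m,t)}{\pi s}\,u^\kappa h_1(t)^{\kappa_1}h_2(t)^{\kappa_2}.
\]
By (\ref{eq:main}) and Lemma \ref{lem:quantile}, $P_i(u)\sim f(\mathbf q)/(\beta_iut^2)$. Adding these two positive terms gives $dC(u,u)/du\sim u^\theta L(u)$. As $L(u)$ is a constant times a power of $-\log u$, the derivative of $u^{\theta+1}L(u)$ is asymptotic to $(\theta+1)u^\theta L(u)$. L'H\^opital's rule now gives the assertion about $\lambda_L(u)=C(u,u)/u$.
\end{proof}

\paragraph{The remainder.}
The discussion before Theorem 3 of \citet{FS22} mentions a relative error of order $\varepsilon=t^{-2}\log^2t$ for $dC(u,u)/du$. The proof above gives $O(\varepsilon)$ when $m\neq0$, and $O(t^{-1}\log t)$ when $m=0$.

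Indeed, Mills' inequality sharpens (\ref{eq:r}) to $r(-y)=y^++O(1/|y|)$ as $|y|\to\infty$. It also gives relative error $O(\varepsilon)$ in (\ref{eq:M}) when $c\ne0$ and $y=ct+O(t^{-1}\log t)$, and (\ref{eq:M}) is exact when $c=y=0$. Lemma \ref{lem:mills} has relative error $O(a^{-2})$. Hence (\ref{eq:tail}) and $f_i(q_i)\sim ut/k_i$ hold with relative error $O(\varepsilon)$, and the $o(1)$ terms in the expansion of $q_i$ and in (\ref{eq:taylor}) are $O(\varepsilon)$. If $m\ne0$, the error in (\ref{eq:slope}) is $O(t^{-1}\log t)$, and the bound $O(\varepsilon)$ follows. If $m=0$, the same steps give
\[
\frac{dC(u,u)}{du}=u^\theta L(u)\cdot2\Phi(B(u))\,\bigl(1+O(1/t)\bigr),\qquad B(u)=\bs\alpha^\top\bs\delta=O(t^{-1}\log t).
\]
In case 3(b) we have $\alpha_1=-\alpha_2k_2\ne0$ and $B(u)\sim-\alpha_1t^{-1}\log t$, so the larger error cannot be reduced there.

\paragraph{The equi-skew case.}
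We end by recovering Theorem \ref{thm:A}. For $\alpha<0$ it is case 1 of Corollary \ref{cor:cases}, with $\theta+1=2/(1+\rho)$. For $\alpha>0$ we have $k_i^2=(1+\alpha^2s^2)/(1+2\alpha^2(1+\rho))$ and $m=2\alpha k_i$, so that
\[
\beta_i=\frac{\beta^2}{1-\rho},\qquad \kappa=2k_i^2\beta_i=1+\beta^2,\qquad \frac{\lambda}{m}=\frac{\beta s}{(1-\rho)(1+\beta^2)} .
\]
Case 5 then gives $\theta=\beta^2$ and
\[
L(u)=\frac{(2\pi\lambda)^{\beta^2}}{\sqrt\pi\,\beta(1+\beta^2)}\,(-\log u)^{\beta^2-\frac12},
\]
and division by $\theta+1$ yields the stated form of $\lambda_L(u)$.

\begin{thebibliography}{99}

\bibitem[Azzalini and Capitanio(2014)]{AC14}
Azzalini, A. and Capitanio, A. (2014). \emph{The Skew-Normal and Related Families}. Cambridge University Press.

\bibitem[Azzalini and Dalla Valle(1996)]{AD96}
Azzalini, A. and Dalla Valle, A. (1996). The multivariate skew-normal distribution. \emph{Biometrika} 83, 715--726.

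\bibitem[Balkema and Nolde(2010)]{BN10}
Balkema, G. and Nolde, N. (2010). Asymptotic independence for unimodal densities. \emph{Advances in Applied Probability} 42. arXiv:0912.4331.

\bibitem[Beranger et al.(2017)]{BPS17}
Beranger, B., Padoan, S.~A. and Sisson, S.~A. (2017). Models for extremal dependence derived from skew-symmetric families. \emph{Scandinavian Journal of Statistics} 44. arXiv:1507.00108.

\bibitem[Beranger et al.(2019)]{BPXS19}
Beranger, B., Padoan, S.~A., Xu, Y. and Sisson, S.~A. (2019). Extremal properties of the multivariate extended skew-normal distribution. \emph{Statistics and Probability Letters} 147. arXiv:1810.00680.

\bibitem[Fung and Seneta(2016)]{FS16}
Fung, T. and Seneta, E. (2016). Tail asymptotics for the bivariate skew normal. \emph{Journal of Multivariate Analysis} 144, 129--138.

\bibitem[Fung and Seneta(2018)]{FS18}
Fung, T. and Seneta, E. (2018). Quantile function expansion using regularly varying functions. \emph{Methodology and Computing in Applied Probability} 20. arXiv:1705.09494.

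\bibitem[Fung and Seneta(2022)]{FS22}
Fung, T. and Seneta, E. (2022). Tail asymptotics for the bivariate skew normal in the general case. arXiv:2210.01284.

\bibitem[Hua and Joe(2011)]{HJ11}
Hua, L. and Joe, H. (2011). Tail order and intermediate tail dependence of multivariate copulas. \emph{Journal of Multivariate Analysis} 102, 1454--1471.

\bibitem[Joe and Li(2019)]{JL19}
Joe, H. and Li, H. (2019). Tail densities of skew-elliptical distributions. \emph{Journal of Multivariate Analysis} 171. arXiv:1901.06038.

\bibitem[Nolde(2014)]{N14}
Nolde, N. (2014). Geometric interpretation of the residual dependence coefficient. \emph{Journal of Multivariate Analysis} 123, 85--95.

\bibitem[Sampford(1953)]{S53}
Sampford, M.~R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Annals of Mathematical Statistics} 24, 130--132.

\bibitem[Savage(1962)]{S62}
Savage, I.~R. (1962). Mills' ratio for multivariate normal distributions. \emph{Journal of Research of the National Bureau of Standards} 66B, 93--96.

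\end{thebibliography}

\end{document}
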